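# Sharp Constants for the Estimation of Banded and Bandable Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Negahban showed that tapering local inverses of the sample covariance matrix attains the minimax rate for bandable precision matrices under the spectral norm. We ask how much is lost in the constant, for Gaussian data. For the members of their class with bandwidth $k$, we find the exact asymptotic minimax risk on both sides of a phase transition. It is $8M_0^2k/n$ for $k\ll n^{1/(2\alpha+2)}$ and $2M_0^2k/n$ for $n^{1/(2\alpha+2)}\ll k\ll n^{1/(2\alpha+1)}$, where $\alpha$ is the decay exponent and $M_0$ bounds the spectrum. The best taper has constant 8 throughout, so in the second regime it needs four times as many observations as necessary. For the whole bandable class, we determine the minimax constant within a factor $3/2$ for every $\alpha$, and within 3% at $\alpha=0.2$. We also prove that tapering is not asymptotically minimax for any $\alpha$.

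## 1 Introduction

When variables have a natural order, the entries of their precision matrix often decay away from the diagonal. The standard way to exploit this decay is tapering, which multiplies each entry of a raw estimate by a weight depending on its distance from the diagonal. Tapering attains the optimal rate, so any further improvement must lie in the constant. For function estimation in $L^2$, Pinsker's theorem [17] says that the best linear weights also attain the optimal constant. We show that the spectral norm behaves differently, and we measure the difference.

**Past work:** Cai, Zhang and Zhou [5] proved that tapering is rate optimal for bandable covariance matrices. Hu and Negahban [14] obtained the same rate, $n^{-2\alpha/(2\alpha+1)}+\log p/n$, for precision matrices by inverting blocks along the diagonal. Related results cover hard banding [19], bandable Cholesky factors [15] and lattices [7]. All of these bounds have unspecified constants, and we know of no sharp constant for these classes under the spectral norm.

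Sharp results do exist for spiked models of fixed rank [10, 11], and we borrow their operator-norm shrinker. Au [2] analyzed fixed-rank perturbations of random band matrices. The operator model in Lemma 3.5 is that of monotone independence, which was linked to spiked models in [6, 8]. Our classes have no rank constraint, and the lower bounds must cover all estimators, including those that are not rotation equivariant. The optimization over tapers follows the optimal recovery viewpoint of [9]. The failure of linear rules has a classical precedent in pointwise estimation [18].

**Our contributions:** Define

$$
U_\alpha=\left(\frac{(2\alpha+1)^\alpha(\alpha+1)^{\alpha+1}}{\alpha^{2\alpha}}\right)^{\frac2{2\alpha+1}},\qquad 
T_\alpha=\Big(8+\frac4\alpha\Big)^{\frac{2\alpha}{2\alpha+1}} .
$$

**Theorem 1.1 (Informal).** *Consider squared spectral loss over the class $\mathcal F_\alpha(M_0,M)$ of [14], in the regime where $\log p/n$ is negligible.*

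1. *Over matrices of bandwidth $k\ll n^{1/(2\alpha+1)}$, the minimax risk is asymptotic to*
$$
8M_0^2\frac kn\quad\text{if }k\ll n^{\frac1{2\alpha+2}},\qquad\quad 2M_0^2\frac kn\quad\text{if }k\gg n^{\frac1{2\alpha+2}} .
$$
*The best tapering constant is 8 in both cases.*
2. *Over the whole class, in units of $M^{2/(2\alpha+1)}(M_0^2/n)^{2\alpha/(2\alpha+1)}$, the minimax risk lies between $(\frac12+\frac1\pi)^2U_\alpha>\frac23U_\alpha$ and $U_\alpha$. It is strictly below $T_\alpha$, while every taper has risk at least $T_\alpha$. As $\alpha\to\infty$, the minimax constant tends to 2 and the best tapering constant tends to 8.*

The gain comes from the fact that the class is defined by $\ell_1$ norms of rows. After a pilot estimate is subtracted, the unknown part of each local block is close to a matrix of rank $o(k)$. The noise has full rank, so eigenvalue shrinkage removes much of it. Our lower bounds rest on a reduction to Gaussian white noise. The main one hides two spikes of opposite signs and computes their posterior covariance.

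Section 2 defines the estimators. Section 3 states and proves the bounds, and Section 4 evaluates them. Auxiliary lemmas are proved in Appendix A.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\circ$ for the entrywise product, and $H_I$ for a principal submatrix. A GOE matrix $Z$ is symmetric with independent centered normal entries, of variance 1 above the diagonal and 2 on it.

For an even function $f$, the matrix $[f]$ has entries $f((i-j)/k)$. Its periodic $N\times N$ version $[f]_N$ uses the distance $\min(|i-j|,N-|i-j|)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-k/C}$ for large $n$, uniformly over the parameter and the block considered. We write $X=o_*(a)$ if $\|X\|\le\eta a$ w.o.p. for every fixed $\eta>0$.

## 2 Background and problem set-up

We observe independent $x_1,\dots,x_n\sim N(0,\Sigma)$ in $\mathbb R^p$. Put $\Omega=\Sigma^{-1}$ and $\hat\Sigma=n^{-1}\sum_l x_lx_l^\top$. Fix $M>0$ and $M_0>1$. The class $\mathcal F_\alpha$ consists of the symmetric $\Omega$ with spectrum in $[M_0^{-1},M_0]$ and

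$$
\max_j\sum_{i:|i-j|\ge m}|\omega_{ij}|\le Mm^{-\alpha}\qquad(m=1,2,\dots).\tag{1}
$$

We let $n\to\infty$ in one of two settings.

- **Banded:** $\alpha\ge0$, $k=o(n^{1/(2\alpha+1)})$ is an integer, and $\mathcal F=\{\Omega\in\mathcal F_\alpha:\omega_{ij}=0\text{ for }|i-j|>k\}$.
- **Bandable:** $\alpha>0$, $\mathcal F=\mathcal F_\alpha$, and $k\sim(nM^2/M_0^2)^{1/(2\alpha+1)}$.

In both settings we assume

$$
\log(np)=o(k),\qquad k=o(p),\tag{2}
$$

and we define

$$
\varepsilon=M_0\sqrt{k/n},\qquad \mathcal R=\varepsilon^{-2}\inf_{\hat\Omega}\sup_{\Omega\in\mathcal F}\mathbb E\|\hat\Omega-\Omega\|^2 .
$$

In the bandable setting $\varepsilon\sim Mk^{-\alpha}$, so $\varepsilon^2$ is asymptotically the unit used in Theorem 1.1.

Any estimate of norm above $2M_0$ will be replaced by zero. This cannot increase the loss, and it makes the loss bounded. By (2), we may therefore assume that polynomially many (in $n$ and $p$) overwhelming events all hold, at a cost of $o(\varepsilon^2)$ in risk.

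### 2.1 Tapering estimators

For an interval $I$, let $I^+$ be its enlargement by $\lceil k\rceil$ indices on each side, within $\{1,\dots,p\}$. The local inverse is $\tilde\Omega_I=((\hat\Sigma_{I^+})^{-1})_I$.

A *profile* is a fixed even Lipschitz function $w$ that equals 1 near zero, is nonincreasing on $[0,\infty)$, and vanishes outside some $[-t_w,t_w]$. Cut the indices into consecutive blocks of length $\lceil t_wk\rceil$. If $i,j$ lie in the same or adjacent blocks, with union $I$, set

$$
(\hat\Omega_w)_{ij}=w((i-j)/k)\,(\tilde\Omega_I)_{ij}.
$$

Set the other entries to zero. We write $\mathcal R_w$ for the maximal risk of $\hat\Omega_w$ divided by $\varepsilon^2$.

Our analysis uses only the expansion (6) below. The estimator of [14] has the same expansion with a trapezoidal $w$, provided its bandwidth is proportional to $k$, and at least $2k$ in the banded setting.

Let $c=(\int w^2)^{1/2}$. In the bandable setting let

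$$
b=\int_0^\infty t^{-\alpha}(-w'(t))\,dt=\alpha\int_0^\infty(1-w(t))\,t^{-\alpha-1}dt .
$$

In the banded setting we require $w(1)=1$ unless stated otherwise, and put $b=0$. Integrating (1) against $-w'$ gives

$$
\max_j\sum_i\big(1-w((i-j)/k)\big)|\omega_{ij}|\le(1+o(1))\,b\varepsilon .\tag{3}
$$

Entrywise multiplication by $[w]$ or $[w]_N$ increases spectral norms by at most a constant. Indeed, $w$ has an integrable Fourier transform, so multiplication by a shift of $[w]$ is an integral of conjugations by diagonal unitaries. For $N>2t_wk$, the matrix $[w]_N$ is a sum of three such shifts.

### 2.2 Estimation procedure

We first add noise to make the error of the local inverse white. Cap the eigenvalues of $\tilde\Omega_I$ at $M_0$, call the result $\check\Omega$, and put $D_\pm=(M_0\mathrm{Id}\pm\check\Omega)^{1/2}$. With $G$ a matrix of independent standard normals, the *whitened local inverse* is

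$$
Y_I=\tilde\Omega_I+(2n)^{-1/2}(D_-GD_++D_+G^\top D_-).
$$

**Algorithm 1 (Blockwise spectral shrinkage).** The inputs are a profile $w$, a continuous $g:\mathbb R\to\mathbb R$, a large constant $L$, and small constants $\gamma,\tau>0$. Put $N=\lceil Lk\rceil$, $V=[w]_N$ and $\sigma=c\varepsilon/\sqrt{1-\gamma}$. Perform steps 1–4 on every interval $I$ of length $N$.

1. Compute whitened local inverses $Y'$ from the first $\lfloor\gamma n\rfloor$ observations and $Y$ from the rest.
2. Let $Q$ minimize $\|Q-Y'\|_F$ over symmetric matrices satisfying (1) and $\|Q-Y'\|\le3\varepsilon\sqrt{L/\gamma}$. If there is none, put $Q=0$.
3. Let $S$ be the entrywise soft thresholding of $Y'$ at level $\tau\varepsilon$.
4. With $g$ acting on eigenvalues, set
$$
\hat\Omega^I=V\circ Q+(1-V)\circ S+\sigma\, g\big(V\circ(Y-Q)/\sigma\big).
$$
5. Let $I_l=[l,l+N)\cap[1,p]$. For a shortened $I_l$, define $\hat\Omega^{I_l}$ by restriction from the first or last full interval. Padding with zeros, return
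$$
\hat\Omega=\hat\Omega_w+\frac1N\sum_{l=2-N}^p\big(\hat\Omega^{I_l}-(\hat\Omega_w)_{I_l}\big).
$$

### 2.3 Implementation details

Step 2 is a convex program in dimension $N$. The other steps need only eigendecompositions and entrywise operations. By Jensen's inequality, averaging over the added noise gives a nonrandomized estimator with no larger risk.

## 3 Sharp constants under the spectral norm

Both bounds are governed by one family of operators. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. On $L^2(\mathrm{sc})$, let $J$ be multiplication by $x$, let $P$ be the projection onto constants, and put $J_\lambda=J+\lambda P$. The constant function 1 is cyclic for $J_\lambda$. The rank-one resolvent formula gives its spectral measure (see [16]):

$$
\mu_\lambda=\rho_\lambda\,d\mathrm{sc}+\mathbf 1_{\{|\lambda|>1\}}(1-\lambda^{-2})\,\delta_{\lambda+1/\lambda},\qquad\rho_\lambda(x)=\frac1{1+\lambda^2-\lambda x}.\tag{4}
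$$

In particular, the top of the spectrum of $cJ+bP$ is

$$
\psi(b,c)=\begin{cases}2c,&0\le b\le c,\\ b+c^2/b,&b>c.\end{cases}
$$

### 3.1 Upper bound under the spectral norm

**Theorem 3.1.** *Assume (2).*

*(a) Every profile satisfies $\limsup\mathcal R_w\le(b+2c)^2$.*

*(b) In the banded setting, $\limsup\mathcal R\le8$. If $k/n^{1/(2\alpha+2)}\to\infty$, then $\limsup\mathcal R\le2$.*

*(c) In the bandable setting,*
$$
\limsup\mathcal R\le U_\alpha,\qquad \limsup\mathcal R<T_\alpha,\qquad\inf_w\limsup\mathcal R_w\le4U_\alpha .
$$

#### 3.1.1 Proof of Theorem 3.1

The first two lemmas describe the local inverses and the pilots. Put $\Omega^\sharp=\Omega-\Omega(\hat\Sigma-\Sigma)\Omega$.

**Lemma 3.2.** *Let $|I|=O(k)$. On an enlarged probability space there are GOE matrices $Z_0,Z$ such that*

$$
\begin{aligned}
\tilde\Omega_I&=\Omega^\sharp_I+o_*(\varepsilon)=\Omega_I+n^{-1/2}\Omega_I^{1/2}Z_0\Omega_I^{1/2}+o_*(\varepsilon),\\
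Y_I&=\Omega_I+n^{-1/2}M_0Z+o_*(\varepsilon).
\end{aligned}\tag{5}
$$

*Here $M_0Z$ is the sum of $\Omega_I^{1/2}Z_0\Omega_I^{1/2}$ and an independent centered matrix. Moreover,*

$$
\hat\Omega_w=[w]\circ\Omega^\sharp+o_*(\varepsilon).\tag{6}
$$

**Lemma 3.3.** *Suppose $k/n^{1/(2\alpha+2)}\to\infty$. Then $\|Q-\Omega_I\|_F=o_*(\varepsilon\sqrt k)$. Moreover, w.o.p., $\|Q-\Omega_I\|\le6\varepsilon\sqrt{L/\gamma}$ and $|S_{ij}-\omega_{ij}|\le\min(|\omega_{ij}|,2\tau\varepsilon)$ for all $i,j\in I$.*

In the next two lemmas, $W=k^{-1/2}[f]_N\circ Z$. The function $f$ is even, bounded, piecewise continuous and supported in $(-L/2,L/2)$, with $\int f^2=1$.

**Lemma 3.4.** *Let $q$ be a polynomial and $\bar q=\int q\,d\mathrm{sc}$.*

*(a) We have $\|W\|\le2+o_*(1)$ and $\mathbb E\|W\|\le2+o(1)$, with or without periodization. Also $\mathbb E\,q(W)=\bar q\,\mathrm{Id}+o(1)$.*

*(b) For every $\eta>0$ there is $\delta>0$ such that each deterministic orthogonal projection $\Pi$ of rank at most $\delta k$ satisfies $\|\Pi q(W)\Pi-\bar q\,\Pi\|\le\eta$ w.o.p.*

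*(c) Let $x$ be a deterministic unit vector, and let $H$ be deterministic and symmetric with $\|H\|_F=O(1)$ and $Hx=\lambda x+o(1)$. Then*
$$
x^\top q(W)x=\bar q+o_*(1),\qquad Hq(W)x=\lambda\bar q\,x+o_*(1).
$$

Part (c) says that $q\mapsto q(W)x$ is asymptotically an isometry, under which $W$ acts as $J$ and $H$ acts as $\lambda P$.

The next lemma reduces a signal and a bias of growing rank, which need not commute, to a single spike. Define

$$
\Phi(g,\beta)=\sup_{\lambda\in\mathbb R,\ |t|\le\beta}\|g(J_\lambda)-(\lambda+t)P\| .
$$

This quantity is 1-Lipschitz in $\beta$.

**Lemma 3.5.** *Fix a continuous $g$ and constants $\Lambda,\eta>0$, $\beta\ge0$. There is $\delta>0$ such that all deterministic symmetric $A,B$ with $\|A\|\le\Lambda$, $\|B\|\le\beta$ and $\|A\|_F^2+\|B\|_F^2\le\delta k$ satisfy*
$$
\|g(A+W)-A-B\|\le\Phi(g,\beta)+\eta\quad\text{w.o.p.}
$$

**Lemma 3.6.** *For every $\beta\ge0$ we have $\inf_g\Phi(g,\beta)\le1+\beta$. For every $\beta>1$ we have $\inf_g\Phi(g,\beta)<\beta+1/\beta$.*

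**Lemma 3.7.** *In the bandable setting put $\kappa=4^\alpha\big(\frac{\alpha+1}{2\alpha+1}\big)^{\alpha+1}$. Every profile has $bc^{2\alpha}\ge\kappa$, and profiles approximate every point of the curve $bc^{2\alpha}=\kappa$. On this curve, $\min(b+c)^2=U_\alpha$ and $\min\psi(b,c)^2=T_\alpha$. The latter minimum is attained at a point with $b>c$.*

*Tapering.* Let $H=\hat\Omega_w-\Omega$. By Lemma 3.2, Jensen's inequality and Lemma 3.4(a),

$$
\mathbb E\|[w]\circ(\Omega_I^{1/2}Z_0\Omega_I^{1/2})\|\le M_0\,\mathbb E\|[w]\circ Z\|\le(2c+o(1))M_0\sqrt k .
$$

Gaussian concentration, (3), (5) and (6) give $\|H_{I_l}\|\le(b+2c+o_*(1))\varepsilon$ for all $l$.

We combine the intervals by the averaging argument of [5]. If $E_l$ is supported on $I_l\times I_l$, grouping $l$ modulo $N$ shows that

$$
\Big\|\frac1N\sum_lE_l\Big\|\le\max_l\|E_l\|.\tag{7}
$$

Also $N^{-1}\sum_lH_{I_l}=\varphi_N\circ H$, where $(\varphi_N)_{ij}=(1-|i-j|/N)_+$. Thus multiplication by $\varphi_N$ is a contraction for every $N$.

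Let $K=\lceil\sqrt L\,k\rceil$ and write $H=H_1+H_2$, where $H_1$ contains the entries with $|i-j|\le K$. For large $L$, the estimator vanishes outside this band. So $\|H_2\|\le2L^{-\alpha/2}\varepsilon$ in the bandable setting, and $H_2=0$ in the banded setting. Since $(1-\varphi_N)\circ H_1=(K/N)(1-\varphi_K)\circ H_1$, we get

$$
\|(1-\varphi_N)\circ H\|\le\delta_L(\|H\|+\varepsilon),\qquad\delta_L\to0\text{ as }L\to\infty.\tag{8}
$$

By (7) and (8), $\|H\|\le(b+2c+o_*(1))\varepsilon$. This proves (a). Letting $w$ decrease to $\mathbf 1_{[-1,1]}$ gives the bound 8 in (b), and Lemma 3.7 gives the bound $4U_\alpha$ in (c).

*Spectral shrinkage.* Suppose $k/n^{1/(2\alpha+2)}\to\infty$, as is automatic in the bandable setting. Condition on $Y'$ and put

$$
A=V\circ(\Omega_I-Q)/\sigma,\qquad B=(1-V)\circ(\Omega_I-S)/\sigma,\qquad W=V\circ Z/(c\sqrt k),
$$

where $Z$ is the GOE matrix associated with $Y$. By (5),

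$$
\hat\Omega^I-\Omega_I=\sigma\big(g(A+W+o_*(1))-A-B\big).
$$

The $o_*(1)$ term is harmless: by polynomial approximation, $g$ is uniformly continuous in spectral norm on bounded sets of symmetric matrices.

By Lemma 3.3, $\|A\|$ is bounded w.o.p. and $\|A\|_F^2=o_*(k)$. Since $1-V\le[1-w]$ entrywise, that lemma and (3) bound the row $\ell_1$ norms of $B$ by $b/c$. The entries of $B$ are at most $2\tau/c$ in modulus. Hence $\|B\|\le b/c$ and $\|B\|_F^2\le2N\tau b/c^2$. For small $\tau$, Lemma 3.5 gives

$$
\|\hat\Omega^I-\Omega_I\|\le\sigma(\Phi(g,b/c)+\eta)\quad\text{w.o.p.}
$$

Finally,

$$
\hat\Omega-\Omega=\frac1N\sum_l(\hat\Omega^{I_l}-\Omega_{I_l})+(1-\varphi_N)\circ H .
$$

Apply (7) and (8). As $L$, $\gamma$ and $\eta$ are arbitrary,

$$
\limsup\mathcal R\le c^2\,\Phi(g,b/c)^2 .\tag{9}
$$

The first part of Lemma 3.6 now gives $\limsup\mathcal R\le(b+c)^2$. Optimizing over $w$ yields the bounds 2 and $U_\alpha$.

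For the strict bound, let $(b_0,c_0)$ minimize $\psi$ in Lemma 3.7. The second part of Lemma 3.6 supplies $g$ with $c_0\Phi(g,b_0/c_0)<\sqrt{T_\alpha}$. Apply (9) with this $g$ and with profiles whose $(b,c)$ tend to $(b_0,c_0)$. ∎

### 3.2 Lower bound under the spectral norm

**Theorem 3.8.** *Assume (2).*

*(a) In the banded setting, $\liminf\mathcal R\ge2$. If $k=o(n^{1/(2\alpha+2)})$, then $\liminf\mathcal R\ge8$.*

*(b) In the bandable setting,*
$$
\liminf\mathcal R\ge U_\alpha\max\left\{\Big(\frac12+\frac1\pi\Big)^2,\ \sup_{\lambda>0}\frac{\lambda^{4\alpha/(2\alpha+1)}}{\lambda^2+\pi^2}\right\}.
$$

*(c) Every profile has $\liminf\mathcal R_w\ge\psi(b,c)^2$. This is at least 8 in the banded setting and at least $T_\alpha$ in the bandable setting. In the banded setting, a profile with $w(1)<1$ has $\mathcal R_w\to\infty$.*

As $\alpha\to\infty$, we have $U_\alpha\to2$ and $T_\alpha\to8$, and the supremum in (b) tends to 1. So Theorems 3.1 and 3.8 imply every claim of Theorem 1.1.

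**Subparameter space construction:** We use only the first $N=\lceil Lk\rceil$ coordinates. Let $\Theta$ be a symmetric $N\times N$ matrix with zero diagonal and strictly lower triangular part $\Theta_\triangle$. Put $\vartheta=(k/n)^{1/4}$, $\mu=(1-\vartheta)M_0$ and $s=(1-\vartheta)\sqrt{k/n}$, and define

$$
\Omega(\Theta)=\mu(\mathrm{Id}+s\Theta_\triangle)^\top(\mathrm{Id}+s\Theta_\triangle)\ \oplus\ \mu\,\mathrm{Id}_{p-N}.
$$

Its bandwidth is at most that of $\Theta$. If $\|\Theta_\triangle\|=O(1)$, its spectrum eventually lies in $[M_0^{-1},M_0]$, and its first block is $\mu\,\mathrm{Id}+\varepsilon\Theta+o(\varepsilon)$.

**Lemma 3.9.** *Consider a prior with $\mathbb E\|\Theta\|^4=O(1)$ under which, w.o.p., $\|\Theta_\triangle\|\le C$ and $\Omega(\Theta)\in\mathcal F$. Then $\liminf\mathcal R$ is at least the lower limit of the Bayes risk for the loss $\|\hat\Theta-\Theta\|^2$ in the model*

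$$
Y=\Theta+Z/\sqrt k .\tag{10}
$$

Call $f\ge0$ *admissible* if it is even, bounded, piecewise continuous and compactly supported. In the bandable setting, require also that $\int_{|x|\ge t}f\le(1-\delta)t^{-\alpha}$ for some $\delta>0$ and all $t>0$. We use priors of the form

$$
\Theta_{ij}=k^{-1}f((i-j)/k)\,\xi(z_i,z_j)\qquad(i\ne j).\tag{11}
$$

Here the $z_i$ are i.i.d., $\xi$ is symmetric, $|\xi|\le2$, and $\mathbb E|\xi(z,z_j)|\le1$ for every $z$.

These priors satisfy the hypotheses of Lemma 3.9. The row $\ell_1$ norms of $\Theta$ are bounded, so the quadratic term in $\Omega(\Theta)$ has row $\ell_1$ norms $O(\varepsilon^2)$. In the banded setting, (1) follows from $\varepsilon=o(k^{-\alpha})$. In the bandable setting, Hoeffding's inequality given $z_i$ shows that

$$
\sum_{j:|i-j|\ge m}|\Theta_{ij}|\le\int_{|x|\ge m/k}f+o_*(1)
$$

for all $i$ and $m$. Only $m=O(k)$ matters, so the slack $\delta$ absorbs the errors.

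The extremal functions in the bandable setting are $f_t(x)=\frac\alpha2\max(|x|,t)^{-\alpha-1}$. Each is a limit of admissible functions in $L^1\cap L^2$. Direct integration gives $\int f_t=(\alpha+1)t^{-\alpha}$ and $\int f_t^2=\frac{\alpha^2(\alpha+1)}{2\alpha+1}t^{-2\alpha-1}$. Therefore

$$
\Big(\int f_t\Big)^2=U_\alpha\,\lambda^{4\alpha/(2\alpha+1)},\qquad\text{where }\lambda^2=\int f_t^2.\tag{12}
$$

#### 3.2.1 Proof of Theorem 3.8

We use three priors for the minimax bounds and one deterministic example for tapering. Limits are taken first as $n\to\infty$ and then as $L\to\infty$.

In this double limit, periodization is harmless. Consider a fixed polynomial in matrices of bounded norm and bandwidth $O(k)$. Periodizing these matrices changes the polynomial by a matrix of bounded norm supported on $O(k)$ rows and columns. Its normalized trace therefore changes by $O(1/L)$. So does its quadratic form at any vector with entries $\pm N^{-1/2}$.

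#### 3.2.2 Lower bound by a Gaussian prior

Consider the banded setting with $k=o(n^{1/(2\alpha+2)})$. Let $\Theta_{ij}$ be independent $N(0,a^2/k)$ for $0<i-j\le k$, and zero outside the band. W.o.p., $\|\Theta_\triangle\|=O(1)$ and the rows of $\Theta$ have $\ell_1$ norm $O(\sqrt k)$. The rows of $\Omega(\Theta)-\mu\,\mathrm{Id}$ then have $\ell_1$ norm $O(k/\sqrt n)=o(k^{-\alpha})$, so Lemma 3.9 applies.

Given $Y$, the matrix $\Theta$ is its posterior mean plus a centered Gaussian band matrix $E$, whose independent entries have variance $\frac{a^2}{(1+a^2)k}$. By symmetry and convexity, the Bayes risk is $\mathbb E\|E\|^2$. Apply Lemma 3.4(c) to high even powers of $E$ at the vector $\mathbf 1/\sqrt N$. This shows that $\|E\|^2$ is asymptotically at least $8a^2/(1+a^2)$. Letting $a\to\infty$ gives the bound 8.

#### 3.2.3 Lower bound by row sums

In (11), take $\xi=z_i+z_j$, where $z_i$ has density $\cos^2(\pi z/2)$ on $[-1,1]$. By symmetry, $\mathbb E|z+z_j|=\mathbb E\max(|z|,|z_j|)\le1$. Every estimator satisfies

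$$
\|\hat\Theta-\Theta\|^2\ge\frac1N\sum_i\big((\hat\Theta\mathbf 1)_i-(\Theta\mathbf 1)_i\big)^2 .
$$

Fix $i$ outside the $O(k)$ boundary rows and reveal all $z_j$ with $j\ne i$. Then $(\Theta\mathbf 1)_i$ is affine in $z_i$, with slope $\int f+o(1)$. The Fisher information about $z_i$ in (10) is $\int f^2+o(1)$, and that of the prior is $\pi^2$.

By the van Trees inequality [13], the mean squared error for $z_i$ is at least the reciprocal of the sum of these informations. Hence

$$
\liminf\mathcal R\ge\frac{(\int f)^2}{\int f^2+\pi^2}.
$$

In the banded setting, take $f=a\mathbf 1_{[-1,1]}$ and let $a\to\infty$ to get 2. This completes (a). In the bandable setting, (12) gives the second term in (b).

#### 3.2.4 Lower bound by two hidden spikes

Let $f$ be admissible with $0<\lambda^2=\int f^2<1$. For independent uniform $u,v\in\{\pm1\}^N$, set

$$
\Theta=k^{-1}[f]\circ(uu^\top-vv^\top).
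$$

The quantity $|u_iu_j-v_iv_j|$ is 0 or 2 with equal probability, so this prior has the form (11). The two spikes together use the $\ell_1$ budget of one. Exchanging $u$ with $v$ and negating $Z$ negates both $\Theta$ and $Y$. Each statement about $u$ therefore has a mirror image for $v$.

*Step 1: spectral measures.* Put $X=\lambda^{-1}[f]\circ Y=H+W$, where $H=\lambda^{-1}[f]\circ\Theta$. Both $H$ and $\Theta$ have bounded Frobenius norm. Let $\bar u=u/\sqrt N$. The products $u_jv_j$ are independent signs. So after periodization, with probability tending to one,

$$
H\bar u=\lambda\bar u+o(1),\qquad \Theta\bar u=\Big(\int f\Big)\bar u+o(1).
$$

Apply Lemma 3.4 conditionally on $u,v$. On the vectors $q(W)\bar u$, the matrix $X$ acts asymptotically as $J_\lambda$, and $\Theta$ acts as $(\int f)P$. Thus, for every polynomial $q$,

$$
\begin{gathered}
\bar u^\top q(X)\bar u\to\int q\rho_\lambda\,d\mathrm{sc},\qquad
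\bar u^\top q(X)\Theta q(X)\bar u\to\Big(\int f\Big)\Big(\int q\rho_\lambda\,d\mathrm{sc}\Big)^2,\\
N^{-1}\mathbb E\operatorname{tr}q(X)\to\int q\,d\mathrm{sc}.
\end{gathered}\tag{13}
$$

The last limit uses $\|H\|_F=O(1)$. All moments of $\|X\|$ are bounded, so the first two limits hold in $L^1$.

*Step 2: the posterior covariance.* We use the information-percolation theorem of Abbe and Boix-Adserà [1]. Suppose that uniform signs $u_i$ are observed through independent symmetric channels $Y_{ij}$ with inputs $u_iu_j$. Open each edge $ij$ independently with probability $\mathbb E\big[\mathbb E[u_iu_j\mid Y_{ij}]^2\big]$. The theorem states that $\mathbb E\big[\mathbb E[u_iu_l\mid Y]^2\big]$ is at most the probability that $i$ and $l$ are connected.

Let $\Gamma_u=\mathbb E[uu^\top\mid Y]$. Revealing $v$ can only increase $\mathbb E\|\Gamma_u\|_F^2$. It leaves Gaussian channels with signal-to-noise ratios $\chi_{ij}=f((i-j)/k)^2/k$. Their edge probabilities are

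$$
\mathbb E\tanh^2(\chi_{ij}+\sqrt{\chi_{ij}}\,Z_{ij})\le\chi_{ij}+\chi_{ij}^2,
$$

which sum to at most $\lambda^2+o(1)$ in each row. Summing over paths gives

$$
\limsup\frac1N\mathbb E\|\Gamma_u\|_F^2\le\frac1{1-\lambda^2}=\int\rho_\lambda^2\,d\mathrm{sc}.
$$

The equality holds because $\rho_\lambda$ has coefficients $\lambda^j$ in the orthonormal Chebyshev basis of $L^2(\mathrm{sc})$.

For a polynomial $r$ we have $N^{-1}\mathbb E\operatorname{tr}(\Gamma_ur(X))=\mathbb E\,\bar u^\top r(X)\bar u$. Expanding the square and using (13),

$$
\limsup\frac1N\mathbb E\|\Gamma_u-r(X)\|_F^2\le\int(r-\rho_\lambda)^2\,d\mathrm{sc}.\tag{14}
$$

The same bound holds for $\Gamma_v=\mathbb E[vv^\top\mid Y]$ and $r(-X)$. This is a counterpart of the resolvent formula for correlations in the Sherrington–Kirkpatrick model [4, 12].

*Step 3: two test vectors with the same posterior second moment.* Put

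$$
a_\lambda=\int\sqrt{\rho_\lambda\rho_{-\lambda}}\,d\mathrm{sc},\qquad q_*=\frac{1+\sqrt{\rho_{-\lambda}/\rho_\lambda}}{\sqrt{2+2a_\lambda}} .
$$

Then $q_*^2\rho_\lambda$ is even and has integral 1, and $(\int q_*\rho_\lambda\,d\mathrm{sc})^2=(1+a_\lambda)/2$. Take polynomials $q$ and $r$ within $\eta$ of $q_*$ and $\rho_\lambda$ on $[-2,2]$. Set

$$
x=q(X)u/\sqrt N,\qquad y=q(-X)v/\sqrt N .
$$

By Hölder's inequality for Schatten norms,

$$
\mathbb E\Big\|\mathbb E[xx^\top\mid Y]-\frac{(q^2r)(X)}N\Big\|_*\le\Big(\frac{\mathbb E\operatorname{tr}q(X)^4}N\Big)^{1/2}\Big(\frac{\mathbb E\|\Gamma_u-r(X)\|_F^2}N\Big)^{1/2}.
$$

By (13) and (14), the right side is $O(\eta)$ in the limit. The same holds for $y$ and $(q^2r)(-X)$. The odd part of $q^2r$ is $O(\eta)$ on $[-2,2]$. Applying the last limit in (13) to its square, we conclude that

$$
\limsup\mathbb E\big\|\mathbb E[xx^\top-yy^\top\mid Y]\big\|_*=O(\eta).\tag{15}
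$$

Since $\|\Theta\|$ is bounded by a constant, we may assume the same of $\|\hat\Theta\|$. Now

$$
(|x|^2+|y|^2)\,\|\hat\Theta-\Theta\|\ge x^\top\Theta x-y^\top\Theta y-\operatorname{tr}\big(\hat\Theta(xx^\top-yy^\top)\big).
$$

Take expectations. The estimator is a function of $Y$, so (15) makes the trace term $O(\eta)$. By (13), the limits of $|x|^2$ and $|y|^2$ are $1+O(\eta)$. The limits of $x^\top\Theta x$ and $-y^\top\Theta y$ are both $\frac{1+a_\lambda}2\int f+O(\eta)$. Hence

$$
\liminf\mathcal R\ge\Big(\frac{1+a_\lambda}2\int f\Big)^2 .
$$

Let $f$ approach $f_t$, and then let $\lambda\uparrow1$ in (12). Fatou's lemma gives

$$
\liminf_{\lambda\uparrow1} a_\lambda\ge\int(4-x^2)^{-1/2}\,d\mathrm{sc}=2/\pi .
$$

This completes (b).

#### 3.2.5 Lower bound for tapering

Take $\xi\equiv1$ in (11), and let $I=\{1,\dots,N\}$. Since $\Omega_I=M_0\mathrm{Id}+o(1)$, (5) and (6) give

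$$
\varepsilon^{-1}(\Omega-\hat\Omega_w)_I=k^{-1}[(1-w)f]+cW+o_*(1),\qquad W=-[w]\circ Z_0/(c\sqrt k).
$$

Apply Lemma 3.4(c) with $x=\mathbf 1/\sqrt N$. The Rayleigh quotients of this matrix at the vectors $q(W)x$ converge to those of $cJ+(\int(1-w)f)P$ at $q$. Polynomials are dense in $L^2(\mathrm{sc})$, so

$$
\liminf\mathcal R_w\ge\psi\Big(\int(1-w)f,\ c\Big)^2 .
$$

In the banded setting this equals $4c^2\ge8$. In the bandable setting, $\int(1-w)f_t=b$ for small $t$. Since $\psi$ is nondecreasing in both arguments, Lemma 3.7 gives $\psi(b,c)^2\ge T_\alpha$.

Finally, suppose $w(1)<1$ in the banded setting. For any fixed $a$, the matrix $\mathrm{Id}+a\varepsilon(e_1e_{k+1}^\top+e_{k+1}e_1^\top)$ eventually belongs to $\mathcal F$. Its $(1,k+1)$ entry is estimated with error $(1-w(1))a\varepsilon+o_*(\varepsilon)$. Hence $\mathcal R_w\to\infty$. ∎

## 4 Numerical values

In the banded setting, the estimator of [14] with bandwidth $2k$ has $c^2=8/3$. Its exact constant is therefore $32/3$, which is $16/3$ times the minimax constant above the transition.

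The table evaluates our bounds in the bandable setting, with lower bounds rounded down and upper bounds rounded up. The first four exponents are those used in the experiments of [14].

| $\alpha$ | 0.2 | 0.3 | 0.4 | 0.5 | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Minimax constant, at least | 2.52 | 3.01 | 3.31 | 3.47 | 3.50 | 2.99 | 2.24 | 2 |
| Minimax constant, at most | 2.60 | 3.16 | 3.62 | 4.00 | 5.25 | 4.47 | 3.35 | 2 |
| Every taper, at least | 2.59 | 3.15 | 3.61 | 4.00 | 5.24 | 6.30 | 7.22 | 8 |

## 5 Discussion

The two constants in the banded setting have simple meanings. The constant 8 comes from the spectral edge of the noise inside the band. The constant 2 is the cost of estimating a single matrix–vector product, as Section 3.2.3 shows. Above the transition, the whole matrix can thus be estimated as accurately as that one product.

We have not determined the exact constant for the full class at fixed $\alpha$, nor the banded constant at the critical scale $k\asymp n^{1/(2\alpha+2)}$. Our results require Gaussian data and $\log p=o(k)$, whereas the rate in [14] also covers subgaussian data and larger $p$. Algorithm 1 uses $\alpha$, $M$ and $M_0$, and we do not know whether its constants can be attained adaptively.

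## References

1. E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30, 2020.
2. B. Au. BBP phenomena for deformed random band matrices. arXiv:2304.13047.
3. A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
4. C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau. The two point function of the SK model without external field at high temperature. arXiv, 2022.
5. T. Cai, C.-H. Zhang and H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* 38, 2010.
6. G. Cébron, A. Dahlqvist and F. Gabriel. Freeness of type B and conditional freeness for random matrices. arXiv, 2022.
7. J. Chen and D. Sanz-Alonso. Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820.
8. B. Collins, T. Hasebe and N. Sakuma. Free probability for purely discrete eigenvalues of random matrices. *J. Math. Soc. Japan* 70, 2018.
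9. D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 1994.
10. D. Donoho and M. Feldman. Optimal eigenvalue shrinkage in the semicircle limit. arXiv:2210.04488.
11. D. Donoho, M. Gavish and I. Johnstone. Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46, 2018.
12. A. El Alaoui and J. Gaitonde. Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. arXiv, 2022.
13. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
14. A. Hu and S. Negahban. Minimax estimation of bandable precision matrices. *NIPS*, 2017. arXiv:1710.07006.
15. Y. Liu and Z. Ren. Minimax estimation of large precision matrices with bandable Cholesky factor. arXiv:1712.09483.
16. N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34, 2021.
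17. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.
18. J. Sacks and W. Strawderman. Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, 1982.
19. L. Xiao and F. Bunea. On the theoretic and practical merits of the banding estimator for large covariance matrices. arXiv:1402.0844.

## Appendix A: Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 3.2

Let $I'$ be the complement of $I^+$, and put $\zeta=\|\Omega_{I'I}\|$. By (1), $\zeta=O(\varepsilon)$ in the bandable setting, for any padding of order $k$. In the banded setting, $\zeta=0$. As in [14], we use the Schur complement

$$
\Gamma=(\Sigma_{I^+})^{-1}=\Omega_{I^+}-\Omega_{I^+I'}(\Omega_{I'})^{-1}\Omega_{I'I^+}.
$$

Let $F$ and $F_0$ consist of the columns indexed by $I$ of $\Gamma$ (padded with zeros) and of $\Omega$. Then $\|\Gamma_I-\Omega_I\|=O(\zeta^2)$ and $\|F-F_0\|=O(\zeta)$.

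The compression of $\hat\Sigma-\Sigma$ to any fixed subspace of dimension $O(k)$ has norm $O(\varepsilon)$ w.o.p. Apply this to the span of the coordinates in $I^+$ and the columns of $F_0$. Expanding the inverse gives, w.o.p.,

$$
\tilde\Omega_I=\Gamma_I-F^\top(\hat\Sigma-\Sigma)F+O(\varepsilon^2)=\Omega^\sharp_I+O(\varepsilon^2).
$$

This implies (6), because a block tridiagonal matrix has norm at most three times that of its largest block. For the estimator of [14], use (7) instead.

The vectors $(\Omega x_l)_I$ are $N(0,\Omega_I)$. By the Bartlett decomposition,

$$
\Omega^\sharp_I=\Omega_I-\Omega_I^{1/2}(RR^\top/n-\mathrm{Id})\Omega_I^{1/2},\qquad R=\sqrt n\,\mathrm{Id}+G_0+\Delta .
$$

Here $G_0$ is strictly lower triangular with standard normal entries, and $\Delta$ is diagonal with entries $\chi_{n-i+1}-\sqrt n$. We have $\|G_0\|=O(\sqrt k)$ w.o.p., and $\Delta=o_*(\sqrt k)$ because $k=o(n)$. Let $Z_0$ be $-G_0-G_0^\top$ plus an independent $N(0,2)$ diagonal, which is also $o_*(\sqrt k)$. This proves the first line of (5).

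We have $\check\Omega-\Omega_I=o_*(1)$, and the matrix square root is Hölder continuous in spectral norm. Replacing $\check\Omega$ by $\Omega_I$ in $D_\pm$ therefore changes $Y_I$ by $o_*(\varepsilon)$. After this replacement, the sum of the two noise terms is $n^{-1/2}E$ with $E$ Gaussian. For symmetric $H$,

$$
\operatorname{Var}\operatorname{tr}(HE)=2\operatorname{tr}(H\Omega_IH\Omega_I)+2\operatorname{tr}(HD_+^2HD_-^2)=2M_0^2\operatorname{tr}H^2 .
$$

So $E/M_0$ is a GOE matrix. ∎

### A.2 Proof of Lemma 3.3

Write $Y'=\Omega_I+M_0(\gamma n)^{-1/2}Z'+o_*(\varepsilon)$. All entries of $Y'-\Omega_I$ are $o_*(\varepsilon)$, which gives the claim about $S$.

W.o.p., $\Omega_I$ is feasible in step 2. This gives the spectral bound on $\Delta=Q-\Omega_I$, and also

$$
\|\Delta\|_F^2\le2\operatorname{tr}\big(\Delta(Y'-\Omega_I)\big).
$$

Fix a large $K$ and split $Z'=Z_1+Z_2$. The matrix $Z_1$ keeps the entries with $|i-j|\ge k/K$, clipped to $[-K,K]$. Both $Q$ and $\Omega_I$ satisfy (1), so

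$$
|\operatorname{tr}(\Delta Z_1)|\le2NMK(k/K)^{-\alpha}.
$$

Also $\mathbb E\|Z_2\|_F\le\theta_Kk$ for large $n$, where $\theta_K\to0$ as $K\to\infty$. The norm $\|Z_2\|_F$ is a Lipschitz function of $Z'$, so it is at most $2\theta_Kk$ w.o.p. The remainder in $Y'$ has Frobenius norm $o_*(\varepsilon\sqrt k)$. Thus, w.o.p.,

$$
\|\Delta\|_F^2\le C_K\,k^{1-\alpha}n^{-1/2}+C\theta_K\,\varepsilon\sqrt k\,\|\Delta\|_F ,
$$

with $C$ independent of $K$. The first term is $o(\varepsilon^2k)$ because $k^{\alpha+1}/\sqrt n\to\infty$. As $K$ is arbitrary, the claim follows. ∎

### A.3 Proof of Lemma 3.4

(a) Consider a symmetric $N\times N$ matrix with independent centered Gaussian entries, whose variances have row sums at most $v^2$ and maximum $v_*^2$. By [3, Theorem 1.1], its expected norm is at most $(2+\eta)v+C_\eta v_*\sqrt{\log N}$ for every small $\eta>0$. Here $v=1+o(1)$ and $v_*=O(k^{-1/2})$. This and Gaussian concentration give the norm bounds.

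The law of $W$ is invariant under conjugation by diagonal sign matrices, so $\mathbb EW^j$ is diagonal. Expand a diagonal entry over closed walks in which each edge is used an even number of times. Each doubled plane tree contributes $1+o(1)$, because every row of variances sums to $1+o(1)$. Any other shape has at most $j/2-1$ free vertices and contributes $O(1/k)$. The result is the $j$th moment of $\mathrm{sc}$, up to $o(1)$.

(b) Let $\phi$ be bounded, Lipschitz and equal to $q$ on $[-3,3]$. By (a), $\phi(W)=q(W)$ w.o.p. and $\mathbb E\phi(W)=\bar q\,\mathrm{Id}+o(1)$. The map $W\mapsto\phi(W)$ is Lipschitz in Frobenius norm. So for each unit vector $x$ and large $n$,

$$
\mathbb P\big(|x^\top\phi(W)x-\bar q|>\eta/2\big)\le2e^{-\eta^2k/C}.
$$

Take a union bound over a $1/4$-net of the unit sphere in the range of $\Pi$. The net has at most $9^{\delta k}$ points, so a small $\delta$ suffices.

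(c) Apply (b) to the span of $x$ and the eigenvectors of $H$ whose eigenvalues exceed $\theta$ in modulus. This space has bounded dimension, and the rest of $H$ has norm at most $\theta$. Let $\theta\to0$. ∎

### A.4 Proof of Lemma 3.5

Delete the eigenvalues of $A$ and $B$ of modulus at most $\theta$. For small $\theta$, this changes the norm in question by at most $\eta/2$ when $\|W\|\le3$. Now $A=\Pi A\Pi$ and $B=\Pi B\Pi$ for a projection $\Pi$ of rank at most $\delta k/\theta^2$.

Let $m_j$ be the moments of $\mathrm{sc}$. By Lemma 3.4, it suffices to find an integer $d$ such that the conditions

$$
\|W\|\le2+1/d,\qquad\|\Pi W^j\Pi-m_j\Pi\|\le1/d\quad(j\le d)
$$

imply the bound $\Phi(g,\beta)+\eta/2$ deterministically, in every dimension.

Suppose there is a counterexample for every $d$. Pass to the $C^*$-algebra of bounded matrix sequences modulo null sequences, where the norm is the upper limit of the spectral norms. Represent this algebra faithfully on a Hilbert space. We obtain operators with the same bounds on $A$ and $B$, satisfying

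$$
\|W\|\le2,\qquad \Pi W^j\Pi=m_j\Pi\ \text{ for all }j,\qquad \|g(A+W)-A-B\|>\Phi(g,\beta).
$$

The map $x\otimes q\mapsto q(W)x$ extends to an isometry from $\operatorname{ran}\Pi\otimes L^2(\mathrm{sc})$ onto a subspace that reduces $W$, $A$ and $B$. On its orthogonal complement, $A=B=0$ and $\|g(W)\|\le\|g(J)\|\le\Phi(g,\beta)$. On the subspace itself, the error is

$$
g(\mathrm{Id}\otimes J+A\otimes P)-(A+B)\otimes P .
$$

In the operator order, this lies between the two operators obtained by replacing $B$ with $\pm\beta\,\mathrm{Id}$. By the spectral theorem for $A$, their norms are at most

$$
\sup_\lambda\|g(J_\lambda)-(\lambda\pm\beta)P\|\le\Phi(g,\beta).
$$

This is a contradiction. ∎

### A.5 Proof of Lemma 3.6

*First claim.* We use a continuous version of the shrinker of [10, 11]. Let $g$ be odd and zero on $[0,2]$, with

$$
g(\lambda+1/\lambda)=\lambda\min\{1,(\lambda-1)/\eta\}\qquad(\lambda\ge1).
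$$

Consider $g(J_\lambda)-\lambda P$, using (4).

- If $|\lambda|\le1$, it equals $-\lambda P$.
- If $1<|\lambda|\le1+\eta$, it is a difference of two positive operators of norm at most $1+\eta$.
- Otherwise, it is $\lambda$ times the difference of the projections onto two lines with squared cosine $1-\lambda^{-2}$. Its norm is then exactly 1.

So $\Phi(g,0)\le1+\eta$, and $\Phi(g,\beta)\le1+\eta+\beta$.

*Second claim.* Let $r=\beta+1/\beta$, and let $\xi$ be the unit eigenvector of $J_\beta$ for this eigenvalue. Put $\xi_0=\langle\xi,1\rangle\ne0$. Let $\nu_\lambda$ be the spectral measure of $J_\lambda$ at $\xi$. Since $(r-J_\lambda)\xi=(\beta-\lambda)\xi_0\cdot1$,

$$
(r-x)^2\,d\nu_\lambda=\xi_0^2(\beta-\lambda)^2\,d\mu_\lambda .
$$

By (4), $\lambda\mapsto\nu_\lambda$ extends to a weakly continuous map from $[-\infty,\infty]$ to the probability measures on $[-\infty,\infty]$. We claim that some odd $h\in C[-\infty,\infty]$ satisfies

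$$
\max_\lambda\int h\,d\nu_\lambda<0.\tag{16}
$$

Suppose not. Then the linear space of functions $\lambda\mapsto\int h\,d\nu_\lambda$ misses the open cone of negative functions. By the Hahn–Banach theorem, there is a probability measure $\varpi$ such that $\int\nu_\lambda\,d\varpi(\lambda)$ is symmetric about zero. We have $\varpi\ne\delta_\beta$, because $\nu_\beta=\delta_r$. Put

$$
F(z)=\int\frac{(\beta-\lambda)^2}{1+\lambda^2-\lambda z}\,d\varpi(\lambda),
$$

where the integrand is 1 at $\lambda=\pm\infty$. On the strip $|\operatorname{Re}z|<2$, the function $F$ is analytic and has positive real part.

On $(-2,2)$, the mixture has density $\xi_0^2F(x)/(r-x)^2$ with respect to $\mathrm{sc}$. Symmetry and analytic continuation give

$$
(r+z)^2F(z)=(r-z)^2F(-z)
$$

on the strip. At $z=ir$ this reads $F(ir)+F(-ir)=0$, which contradicts the positivity of the real part. So (16) holds.

Take $g(x)=x+\delta h(x)$ with $\delta>0$. For $|t|\le\beta$,

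$$
g(J_\lambda)-(\lambda+t)P=J-tP+\delta h(J_\lambda)\preceq J_\beta+\delta h(J_\lambda).
$$

The top eigenvalue $r$ of $J_\beta$ is simple and isolated, and $h$ is bounded. So the spectrum of the right side lies below $r+\delta\int h\,d\nu_\lambda+O(\delta^2)$, uniformly in $\lambda$. By (16), this is uniformly less than $r$ for small $\delta$.

Finally, the reflection $x\mapsto-x$ conjugates the error operator at $(\lambda,t)$ to minus the one at $(-\lambda,-t)$. This bounds the bottom of the spectrum as well, and $\Phi(g,\beta)<r$. ∎

### A.6 Proof of Lemma 3.7

The product $bc^{2\alpha}$ is invariant under dilations of $w$. The function $w_*(t)=\min(1,|t|^{-\alpha-1})$ minimizes, pointwise over $w\in[0,1]$, the integrand of

$$
b+\frac{\alpha c^2}4=\alpha\int_0^\infty\Big((1-w)t^{-\alpha-1}+\frac{w^2}2\Big)dt .
$$

It has $b_*=\frac{\alpha+1}{2\alpha+1}$ and $c_*^2=4b_*$. Dilating any profile until $c=c_*$ shows that $bc^{2\alpha}\ge b_*c_*^{2\alpha}=\kappa$. Dilations of the profiles $(w_*-\delta)_+/(1-\delta)$ approach every point of the curve as $\delta\to0$.

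On the curve, $b+c$ is minimized at $c=2\alpha b$. For $b\le c$, the function $\psi=2c$ is smallest at $b=c$. For $b\ge c$, we have $\psi=\kappa c^{-2\alpha}+c^{2\alpha+2}/\kappa$, which is minimized at $c^2/b^2=\alpha/(\alpha+1)$. Substitution gives $U_\alpha$ and $T_\alpha$. ∎

### A.7 Proof of Lemma 3.9

We simulate a sample from $N(0,\Omega(\Theta)^{-1})$ using only $Y$. The last $p-N$ coordinates do not depend on $\Theta$. After multiplication by $\sqrt\mu$, the first $N$ data columns $X_j\in\mathbb R^n$ must satisfy

$$
X_j=-s\sum_{l<j}\Theta_{jl}X_l+\xi_j,\qquad\xi_j\sim N(0,\mathrm{Id}_n)\text{ independent}.
$$

Generate them in order by

$$
X_j=-s\sum_{l<j}Y_{jl}X_l+\xi'_j,\qquad\xi'_j\sim N\Big(0,\ \mathrm{Id}_n-\frac{s^2}k\sum_{l<j}X_lX_l^\top\Big).
$$

The variables $Z_{jl}$ with $l<j$ are independent of the earlier columns. So the conditional law of $X_j$ is exactly right whenever the displayed covariance is positive semidefinite.

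That condition holds as long as the data matrix has norm at most $\sqrt n/(1-\vartheta)$. Under the target law, its norm is $\sqrt n\,(1+O(\sqrt{k/n}))$ w.o.p. The simulation therefore has total variation error at most $e^{-k/C}$.

Apply any estimator $\hat\Omega$ of norm at most $2M_0$ to the simulated sample, and set

$$
\hat\Theta=(\hat\Omega_{\{1,\dots,N\}}-\mu\,\mathrm{Id})/\varepsilon .
$$

When $\|\Theta_\triangle\|\le C$, we have $\|\hat\Theta-\Theta\|\le\varepsilon^{-1}\|\hat\Omega-\Omega(\Theta)\|+o(1)$. By (2) and the fourth moment bound, the exceptional events contribute $o(1)$ to the Bayes risk. ∎
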